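\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mat}{\mathbf}
\renewcommand{\vec}{\boldsymbol}
\newcommand{\Bin}{B_{\operatorname{in}}}
\newcommand{\Bout}{B_{\operatorname{out}}}
\newcommand{\mPhi}{\mat{\Phi}}
\newcommand{\mPsi}{\mat{\Psi}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Generalization of Deep Thresholding Networks\\ from a Single Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unfolding the iterative soft-thresholding algorithm gives a neural network whose layers share a learned orthogonal dictionary. Behboodi, Rauhut and Schnoor bounded the generalization error of this network by a quantity that grows only logarithmically with the depth. Their proof combines Rademacher complexity, a vector contraction principle and Dudley's integral. We give a short proof whose only quoted ingredient is Hoeffding's lemma. The parameter set is covered once, at a scale independent of the sample size. After magnification, the error within each ball of the covering is a process of the kind we started with, so it can be absorbed into the quantity being estimated. The resulting bound is two-sided and has smaller constants. Together with the textbook Rademacher bound, the same argument gives the data-dependent version of the theorem for arbitrary stepsizes.
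\end{abstract}

\section{Introduction}

The iterative soft-thresholding algorithm (ISTA) \cite{DDD} recovers sparse signals from few linear measurements. Its iterations can be read as the layers of a neural network, whose weights may then be fitted to data \cite{GL}. If the basis in which the signals are sparse is unknown, it can be learned in this way. One then needs to know how many training signals make the training error a reliable estimate of the error on new signals.

Behboodi, Rauhut and Schnoor answered this question in \cite[Theorem~2]{BRS}. For signals in $\R^N$, $n\le N$ measurements, $L$ layers and $m$ samples, the two errors differ by at most a multiple of $N\sqrt{\log(1+L)/m}$, with high probability and uniformly over all orthogonal dictionaries. The logarithmic dependence on $L$ comes from a Lipschitz estimate for the network as a function of the dictionary. The familiar way to use such an estimate is a net and a union bound, but this loses a logarithmic factor in $m$. The proof in \cite{BRS} avoids the loss by using several tools from empirical process theory.

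In this note we show that one net is enough. We bound an exponential moment of the supremum in the worst case over a family of processes that is closed under magnification. One covering step and H\"older's inequality show that this worst case $\Gamma$ satisfies $\Gamma\le C\,\Gamma^{1/3}$ with an explicit $C$, and we solve for $\Gamma$. The proof of the main theorem needs no symmetrization, contraction principle, entropy integral or concentration inequality for suprema. No result of \cite{BRS} is assumed.

Section~\ref{sec:setting} defines the networks and the learning problem. Section~\ref{sec:background} states the facts that we quote and discusses earlier proofs. Section~\ref{sec:main} proves the main theorem and its data-dependent version \cite[Theorem~5]{BRS}.

\subsection*{Notation}

We write $\|\vec x\|_2$ for the Euclidean norm of a vector, and $\|\mat A\|$ and $\|\mat A\|_F$ for the spectral and Frobenius norms of a matrix. The group of orthogonal $N\times N$ matrices is $O(N)$. Logarithms are natural, and $\delta$ is always a number in $(0,1)$.

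\section{Unfolded Soft-Thresholding as a Learning Problem}
\label{sec:setting}

The setting is that of \cite{BRS}. Fix a measurement matrix $\mat A\in\R^{n\times N}$, a depth $L\ge1$ and constants $\tau,\lambda,\Bin,\Bout>0$. The shrinkage operator $S_{\tau\lambda}$ applies the function $r\mapsto\operatorname{sign}(r)\max(|r|-\tau\lambda,0)$ to each entry of a vector. For a dictionary $\mPhi\in O(N)$ and measurements $\vec y\in\R^n$, put $\mat W=\mat A\mPhi$ and
\begin{equation}\label{eq:ista}
\vec z_0=\vec 0,\qquad
\vec z_l=S_{\tau\lambda}\big[(\mat I-\tau\mat W^\top\mat W)\vec z_{l-1}+\tau\mat W^\top\vec y\big],
\quad l=1,\dots,L.
\end{equation}
Let $\sigma$ be the Euclidean projection onto the ball $\{\vec x\in\R^N:\|\vec x\|_2\le\Bout\}$. Both $S_{\tau\lambda}$ and $\sigma$ are $1$-Lipschitz and fix the origin. For $\mPsi\in O(N)$ we define the decoder $h_{\mPsi,\mPhi}(\vec y)=\sigma(\mPsi\vec z_L)$. The hypothesis classes are
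\[
\mathcal H_1^L=\{h_{\mPhi,\mPhi}:\mPhi\in O(N)\},\qquad
\mathcal H_2^L=\{h_{\mPsi,\mPhi}:\mPsi,\mPhi\in O(N)\}.
\]

The training signals $\vec x_1,\dots,\vec x_m$ are independent copies of a random vector $\vec x\in\R^N$ with $\|\vec x\|_2\le\Bin$ almost surely. Discarding a null set, we assume that this bound always holds. The measurements $\vec y_i=\mat A\vec x_i$ form the columns of a matrix $\mat Y$. The loss, the true risk and the empirical risk of a decoder $h$ are
\[
\ell(h,\vec x)=\|h(\mat A\vec x)-\vec x\|_2,\qquad
\mathcal L(h)=\E\,\ell(h,\vec x),\qquad
\hat{\mathcal L}(h)=\frac1m\sum_{i=1}^m\ell(h,\vec x_i).
\]
In particular, $0\le\ell\le\Bin+\Bout$. This unsquared loss is the one for which the bounds of \cite{BRS} are proved, see Section~4.1 there. Remark~\ref{rem:mse} covers the squared loss.

\section{Generalization of Lipschitz-Parametrized Classes}
\label{sec:background}

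\subsection{Two Standard Facts}

We call a random variable $\xi$ \emph{$v$-subgaussian} if $\E e^{\beta\xi}\le e^{\beta^2v^2/2}$ for all $\beta\in\R$.

\begin{lemma}[Hoeffding \cite{Hoe}]\label{lem:hoeffding}
If $\xi_1,\dots,\xi_m$ are independent and $\xi_i$ takes values in an interval of length $2c_i$, then $\sum_i(\xi_i-\E\xi_i)$ is $(\sum_ic_i^2)^{1/2}$-subgaussian.
\end{lemma}

The second fact is not used for the main theorem. We need it only in Section~\ref{sec:general}, where the bound itself depends on the sample. With independent uniform signs $\epsilon_i$, the empirical Rademacher complexity of a class $\mathcal H$ is
\[
\mathcal R_{\mathcal S}(\ell\circ\mathcal H)=\E_\epsilon\sup_{h\in\mathcal H}\frac1m\sum_{i=1}^m\epsilon_i\,\ell(h,\vec x_i).
\]

\begin{theorem}[{\cite[Theorem~26.5]{SB}}]\label{thm:rademacher}
If $|\ell|\le c$, then with probability at least $1-\delta$ every $h\in\mathcal H$ satisfies
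\[
\mathcal L(h)\le\hat{\mathcal L}(h)+2\mathcal R_{\mathcal S}(\ell\circ\mathcal H)+4c\sqrt{2\log(4/\delta)/m}.
\]
\end{theorem}

\subsection{Earlier Proofs}

The proof in \cite{BRS} starts from Theorem~\ref{thm:rademacher} and removes the loss with Maurer's vector contraction inequality \cite{Mau}. It then applies Dudley's inequality \cite{Dud} to the set of network outputs, bounds the covering numbers of this set at every scale through a perturbation estimate, and estimates the entropy integral. The method has been carried over to other unfolded networks \cite{SBR,KP,AB}, and the recent survey \cite[Section~3.2]{CMR} also takes the route through Rademacher complexity and Dudley's inequality.

Two general approaches apply to a bounded loss that is $K$-Lipschitz in a parameter from a $d$-dimensional unit ball. The first is a union bound over an $\varepsilon$-net, as used for dictionary learning in \cite{VMB,GJBKS}. It bounds the error within each ball deterministically by a multiple of $K\varepsilon$. Hence $\varepsilon$ must shrink with $m$, and the rate in $m$ is $\sqrt{\log(m)/m}$, which is too weak for our purpose. The second approach attains the rate $\sqrt{d\log(K)/m}$. Long and Sedghi \cite[Lemma~2.3]{LS} state it for $K\ge5$ and large $m$, with an unspecified constant, and deduce it from an empirical process inequality of Gin\'e and Guillou \cite{GG}. Chaining bounds for general processes with a finite-dimensional index set are also known, see for example \cite{Bar}.

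Bounds like our Lemma~\ref{lem:sup} are therefore not new, and our contribution is the short proof. Its model is the classical net argument for the norm of a matrix, in which linearity bounds the approximation error by a fraction of the norm itself; see \cite[Lemma~5.1]{BDDW} and \cite[Lemma~4.4.1]{Ver}. We replace linearity by passing to the best constant for a family closed under rescaling, as in the induction on scales of harmonic analysis. Iterating the resulting inequality would reproduce a chaining argument, whereas solving it takes one line. Our Lemma~\ref{lem:perturbation} is a condensed form of the computation in \cite[Lemma~3, Theorem~4 and Corollary~1]{BRS}.

\section{Generalization of Thresholding Networks by Rescaling}
\label{sec:main}

We will prove the following form of the main theorem of \cite{BRS}.

\begin{theorem}\label{thm:main}
Suppose that $\Bin=\Bout=B$ and $\tau\|\mat A\|^2\le1$. With probability at least $1-\delta$, every $h\in\mathcal H_1^L$ satisfies
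\begin{equation}\label{eq:main}
|\mathcal L(h)-\hat{\mathcal L}(h)|\le B\sqrt{\frac{14N^2\log(1+3L)+5\log(2/\delta)}{m}}.
\end{equation}
\end{theorem}

Under the same hypotheses, \cite[Theorem~2]{BRS} bounds $\mathcal L(h)-\hat{\mathcal L}(h)$ by
\[
8B\sqrt{\frac{Nn\log(2+8L(L+3))}{m}}
+8B\frac{N\sqrt{\log(e+8eL)}}{\sqrt m}
+B\sqrt{\frac{128\log(4/\delta)}{m}}.
\]
By subadditivity of the square root, the last two terms already exceed the right-hand side of \eqref{eq:main}. So Theorem~\ref{thm:main} implies that result for all values of $N,n,L,m$ and $\delta$.

The proof consists of one deterministic and one probabilistic lemma.

\subsection{Perturbing the Dictionary}

We allow any stepsize here, so that the lemma can be used again in Section~\ref{sec:general}. Put $\alpha=\|\mat I-\tau\mat A^\top\mat A\|$, $Z_0=0$, $Z_l=1+\alpha+\dots+\alpha^{l-1}$ and
\[
\mu=\tau\|\mat A\|Z_L,\qquad
\kappa=\tau\sum_{l=1}^L\alpha^{L-l}\big(1+2\tau\|\mat A\|^2Z_{l-1}\big).
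\]
If $\tau\|\mat A\|^2\le1$, then $\alpha\le1$ and $Z_l\le l$, so that
\begin{equation}\label{eq:constants}
\mu\le\tau\|\mat A\|L,\qquad \kappa\le\tau\sum_{l=1}^L(2l-1)=\tau L^2 .
\end{equation}

\begin{lemma}\label{lem:perturbation}
For all $\mPsi,\mPhi,\mPsi',\mPhi'\in O(N)$ and $\vec y\in\R^n$,
\[
\|h_{\mPsi,\mPhi}(\vec y)-h_{\mPsi',\mPhi'}(\vec y)\|_2
\le\big(\mu\|\mPsi-\mPsi'\|+\kappa\|\mat A\mPhi-\mat A\mPhi'\|\big)\|\vec y\|_2 .
\]
\end{lemma}

\begin{proof}
Let $\vec z_l$ and $\vec z_l'$ be the iterates \eqref{eq:ista} for $\mat W=\mat A\mPhi$ and $\mat U=\mat A\mPhi'$. By orthogonality, $\|\mat W\|=\|\mat A\|$ and $\|\mat I-\tau\mat W^\top\mat W\|=\alpha$, and likewise for $\mat U$. Hence $\|\vec z'_l\|_2\le\alpha\|\vec z'_{l-1}\|_2+\tau\|\mat A\|\|\vec y\|_2$, which gives $\|\vec z'_l\|_2\le\tau\|\mat A\|Z_l\|\vec y\|_2$. In layer $l$, the two arguments of $S_{\tau\lambda}$ differ by
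\[
(\mat I-\tau\mat W^\top\mat W)(\vec z_{l-1}-\vec z'_{l-1})
+\tau(\mat W-\mat U)^\top\vec y
+\tau(\mat U^\top\mat U-\mat W^\top\mat W)\vec z'_{l-1}.
\]
Since $\|\mat U^\top\mat U-\mat W^\top\mat W\|\le2\|\mat A\|\|\mat W-\mat U\|$, we obtain
\[
\|\vec z_l-\vec z_l'\|_2\le\alpha\|\vec z_{l-1}-\vec z_{l-1}'\|_2
+\tau\big(1+2\tau\|\mat A\|^2Z_{l-1}\big)\|\mat W-\mat U\|\|\vec y\|_2 ,
\]
and so $\|\vec z_L-\vec z'_L\|_2\le\kappa\|\mat W-\mat U\|\|\vec y\|_2$. The claim follows because $\sigma$ is $1$-Lipschitz and $\mPsi\vec z_L-\mPsi'\vec z_L'=(\mPsi-\mPsi')\vec z_L'+\mPsi(\vec z_L-\vec z_L')$.
\end{proof}

\subsection{One Covering Step}

Let $V=V_1\times\dots\times V_J$ be a product of real normed spaces of finite dimensions $d_j\ge1$, with the norm $\|t\|=\max_j\|t_j\|$. We will take $J=1$ for Theorem~\ref{thm:main} and $J=2$ in Section~\ref{sec:general}. Given radii $R_j\ge1$, put
\[
D=\{t\in V:\|t_j\|\le R_j\text{ for all }j\},\qquad Q=\prod_{j=1}^J(1+6R_j)^{d_j}.
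\]
Call a process $(X_t)_{t\in T}$ with $\emptyset\ne T\subset D$ \emph{admissible} if, for all $s,t\in T$, the variable $X_t$ is $1$-subgaussian and $X_t-X_s$ is $\|t-s\|$-subgaussian.

\begin{lemma}\label{lem:sup}
Every admissible process with continuous paths satisfies
\begin{equation}\label{eq:mgf}
\E\exp\Big(\beta\sup_{t\in T}X_t\Big)\le Q^{3/2}e^{9\beta^2/8}\qquad\text{for all }\beta>0.
\end{equation}
Consequently, $\sup_tX_t\le\sqrt{7\log Q+5\log(1/\delta)}$ with probability at least $1-\delta$, and $\E\sup_tX_t\le\sqrt{7\log Q}$.
\end{lemma}

\begin{proof}
By continuity, the supremum may be taken over a countable dense subset of $T$. By monotone convergence, it then suffices to prove \eqref{eq:mgf} for finite $T$. Fix $\beta>0$ and an integer $k\ge1$. Let $\Gamma$ be the supremum of $\E\exp(\beta\max_tX_t)$ over \emph{all} admissible processes with at most $k$ indices. Bounding the maximum of the $e^{\beta X_t}$ by their sum shows that $\Gamma\le ke^{\beta^2/2}<\infty$.

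Take any such process, and let $\mathcal N$ be a maximal subset of $T$ with pairwise distances greater than $1/3$. The balls of radius $1/6$ around the points of $\mathcal N$ are disjoint, and they lie in the product of the balls of radii $R_j+1/6$. Comparing volumes gives $|\mathcal N|\le Q$.

Around each $s\in\mathcal N$ we magnify the process by a factor of three:
\[
X^s_u=3\,(X_{s+u/3}-X_s),\qquad u\in T_s=\{u\in V:\|u\|\le1,\ s+u/3\in T\}.
\]
The set $T_s$ has at most $k$ elements, and it lies in $D$ because $R_j\ge1$. The increment $X^s_u-X^s_v$ is $\|u-v\|$-subgaussian, and taking $v=0$ shows that $X^s_u$ is $1$-subgaussian. Thus \emph{$X^s$ is again admissible}, and $\E\exp(\beta\max_uX^s_u)\le\Gamma$.

By maximality of $\mathcal N$, every $t\in T$ equals $s+u/3$ for some $s\in\mathcal N$ and $u\in T_s$, and then $X_t=X_s+X^s_u/3$. H\"older's inequality gives
\begin{align*}
\E\, e^{\beta\max_tX_t}
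&\le\sum_{s\in\mathcal N}\E\Big[e^{\beta X_s}\,e^{(\beta/3)\max_uX^s_u}\Big]\\
&\le\sum_{s\in\mathcal N}\Big(\E\, e^{3\beta X_s/2}\Big)^{2/3}\Big(\E\, e^{\beta\max_uX^s_u}\Big)^{1/3}
\le Q\,e^{3\beta^2/4}\,\Gamma^{1/3}.
\end{align*}
The process was arbitrary, so $\Gamma\le Qe^{3\beta^2/4}\Gamma^{1/3}$. As $\Gamma$ is finite, it follows that $\Gamma\le Q^{3/2}e^{9\beta^2/8}$. This bound does not depend on $k$, which proves \eqref{eq:mgf}.

For $r>0$, Markov's inequality with $\beta=4r/9$ gives $\mathbb P(\sup_tX_t>r)\le Q^{3/2}e^{-2r^2/9}$. This is at most $\delta$ when $r^2=7\log Q+5\log(1/\delta)$. Jensen's inequality gives $\E\sup_tX_t\le\frac{3}{2\beta}\log Q+\frac{9\beta}{8}$, which equals $\sqrt{(27/4)\log Q}$ for $\beta^2=\frac43\log Q$.
\end{proof}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $R=L(L+1)$. For $\|\vec x\|_2\le B$ we have $\tau\|\mat A\|\|\mat A\vec x\|_2\le B$. Therefore Lemma~\ref{lem:perturbation} and \eqref{eq:constants} give
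\begin{equation}\label{eq:lipschitz}
|\ell(h_{\mPhi,\mPhi},\vec x)-\ell(h_{\mPhi',\mPhi'},\vec x)|\le B\,\|R\mPhi-R\mPhi'\|.
\end{equation}
Let $V=\R^{N\times N}$ with the spectral norm, let $D$ be its ball of radius $R$, and define
\[
X_t=\frac{\sqrt m}{B}\Big(\hat{\mathcal L}(h_{\mPhi,\mPhi})-\mathcal L(h_{\mPhi,\mPhi})\Big),
\qquad t=R\mPhi,\quad\mPhi\in O(N).
\]
The loss lies in $[0,2B]$, so Lemma~\ref{lem:hoeffding} with $c_i=1/\sqrt m$ shows that $X_t$ is $1$-subgaussian. By \eqref{eq:lipschitz}, the paths are continuous, and the same lemma applies to $X_t-X_s$ with $c_i=\|t-s\|/\sqrt m$. Hence $X$ and $-X$ are admissible, with
\[
Q=(1+6L(L+1))^{N^2}\le(1+3L)^{2N^2}.
\]
Applying Lemma~\ref{lem:sup} to both, with $\delta/2$ in place of $\delta$, proves \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:mse}
The function $\ell^2/(4B)$ also takes values in $[0,2B]$ and satisfies \eqref{eq:lipschitz}. So \eqref{eq:main} holds for the squared loss with the prefactor $4B^2$ in place of $B$.
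\end{remark}

\subsection{Arbitrary Stepsizes and Data-Dependent Constants}
\label{sec:general}

The same two lemmas give the general version of the result, in which $\tau$, $\Bin$ and $\Bout$ are unrestricted and the last dictionary is decoupled from the others. The constants $M_L$ and $K_L$ of \cite{BRS} are, in our notation, $M_L=\mu\|\mat Y\|_F$ and $K_L=\kappa\|\mat Y\|_F$. Put
\[
a=\frac{M_L}{\sqrt m\,\Bout},\qquad
b=\frac{K_L\|\mat A\|}{\sqrt m\,\Bout},\qquad
H=N^2\log\big(e(1+8a)\big)+Nn\log\big(e(1+8b)\big).
\]

\begin{theorem}\label{thm:general}
With probability at least $1-\delta$, every $h\in\mathcal H_2^L$ satisfies
\[
\mathcal L(h)\le\hat{\mathcal L}(h)+\Bout\sqrt{\frac{56H}{m}}
+4(\Bin+\Bout)\sqrt{\frac{2\log(4/\delta)}{m}}.
\]
\end{theorem}

\begin{proof}
Fix the sample, and let $V=\R^{N\times N}\times\R^{n\times N}$ with the spectral norm on each factor. To a pair $(\mPsi,\mPhi)$ we assign the point $t\in V$ and the vector $\vec g\in\R^m$ given by
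\[
t=\frac{2}{\sqrt m\,\Bout}\big(M_L\mPsi,\ K_L\mat A\mPhi\big),\qquad
g_i=\frac{\ell(h_{\mPsi,\mPhi},\vec x_i)-\|\vec x_i\|_2}{\sqrt m\,\Bout}.
\]
Then $t\in D$ for the radii $R_1=\max(1,2a)$ and $R_2=\max(1,2b)$. The outputs of the decoder have norm at most $\Bout$, so $\|\vec g\|_2\le1$. For two pairs, Lemma~\ref{lem:perturbation} gives
\[
\|\vec g-\vec g'\|_2\le\frac{M_L\|\mPsi-\mPsi'\|+K_L\|\mat A\mPhi-\mat A\mPhi'\|}{\sqrt m\,\Bout}\le\|t-t'\|.
\]
In particular, $\vec g$ is a well-defined continuous function of $t$. By Lemma~\ref{lem:hoeffding}, the process $X_t=\sum_i\epsilon_ig_i(t)$ is admissible. We have $1+6R_1=\max(7,1+12a)\le(e(1+8a))^2$, and likewise for $R_2$ and $b$, so $\log Q\le2H$. The sum $\sum_i\epsilon_i\|\vec x_i\|_2$ has mean zero and does not depend on the decoder. Thus Lemma~\ref{lem:sup} yields
\[
\mathcal R_{\mathcal S}(\ell\circ\mathcal H_2^L)=\frac{\Bout}{\sqrt m}\,\E_\epsilon\sup_tX_t\le\Bout\sqrt{\frac{14H}{m}}.
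\]
Theorem~\ref{thm:rademacher} with $c=\Bin+\Bout$ completes the proof.
\end{proof}

Since $56<64$, we have
\[
\Bout\sqrt{\frac{56H}{m}}\le
8\Bout\frac{N}{\sqrt m}\sqrt{\log\big(e(1+8a)\big)}
+8\Bout\sqrt{\frac{Nn}{m}}\sqrt{\log\big(e(1+8b)\big)}.
\]
With this estimate, Theorem~\ref{thm:general} gives \cite[Theorem~5]{BRS} exactly as stated there. Inserting \eqref{eq:constants} then gives \cite[Corollary~3]{BRS}.

\section{Conclusion and Outlook}

The generalization bound for unfolded ISTA with a learned orthogonal dictionary follows from a Lipschitz estimate, Hoeffding's lemma and one covering step. The architecture enters only through Lemma~\ref{lem:perturbation} and the boundedness of the output. The argument therefore applies to any unfolded algorithm whose loss is bounded and uniformly Lipschitz in a bounded, finite-dimensional parameter. Like the original proof, it makes no use of sparsity, and it does not address the question raised in \cite{BRS} of sharper bounds for structured signals.

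\begin{thebibliography}{99}

\bibitem{AB} Atwi, M., Berkels, B.: A generalization bound for exit wave reconstruction via deep unfolding. arXiv:2511.06413 (2025)

\bibitem{BDDW} Baraniuk, R., Davenport, M., DeVore, R., Wakin, M.: A simple proof of the restricted isometry property for random matrices. Constr. Approx. \textbf{28}, 253--263 (2008)

\bibitem{Bar} Baraud, Y.: A Bernstein-type inequality for suprema of random processes with an application to statistics. arXiv:0904.3295 (2009)

\bibitem{BRS} Behboodi, A., Rauhut, H., Schnoor, E.: Compressive sensing and neural networks from a statistical learning perspective. arXiv:2010.15658 (2020, revised 2021)

\bibitem{CMR} Chou, H.-H., Maly, J., Rauhut, H.: Compressive sensing -- introduction and relations to deep learning. arXiv:2608.24211 (2026)

\bibitem{DDD} Daubechies, I., Defrise, M., De Mol, C.: An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. Comm. Pure Appl. Math. \textbf{57}, 1413--1457 (2004)

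\bibitem{Dud} Dudley, R.M.: The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. J. Funct. Anal. \textbf{1}, 290--330 (1967)

\bibitem{GG} Gin\'e, E., Guillou, A.: On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{37}, 503--522 (2001)

\bibitem{GL} Gregor, K., LeCun, Y.: Learning fast approximations of sparse coding. In: International Conference on Machine Learning (2010)

\bibitem{GJBKS} Gribonval, R., Jenatton, R., Bach, F., Kleinsteuber, M., Seibert, M.: Sample complexity of dictionary learning and other matrix factorizations. IEEE Trans. Inform. Theory \textbf{61}, 3469--3486 (2015)

\bibitem{Hoe} Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. \textbf{58}, 13--30 (1963)

\bibitem{KP} Kouni, V., Panagakis, Y.: DECONET: an unfolding network for analysis-based compressed sensing with generalization error bounds. arXiv:2205.07050 (2022)

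\bibitem{LS} Long, P.M., Sedghi, H.: Generalization bounds for deep convolutional neural networks. In: International Conference on Learning Representations (2020). arXiv:1905.12600

\bibitem{Mau} Maurer, A.: A vector-contraction inequality for Rademacher complexities. In: Algorithmic Learning Theory, pp. 3--17. Springer (2016)

\bibitem{SBR} Schnoor, E., Behboodi, A., Rauhut, H.: Generalization error bounds for iterative recovery algorithms unfolded as neural networks. arXiv:2112.04364 (2021)

\bibitem{SB} Shalev-Shwartz, S., Ben-David, S.: Understanding Machine Learning: From Theory to Algorithms. Cambridge University Press (2014)

\bibitem{VMB} Vainsencher, D., Mannor, S., Bruckstein, A.M.: The sample complexity of dictionary learning. J. Mach. Learn. Res. \textbf{12}, 3259--3281 (2011)

\bibitem{Ver} Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)

\end{thebibliography}

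\end{document}
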